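# The Exact Complexity of Minimal Radius Enclosing Polyellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering $n$ demand points in $\mathbb R^d$ by a translated Euclidean polyellipsoid with $k$ given foci and minimum radius. Blanco and Puerto solved it in $O(n^{d+1})$ time for fixed $k$ and $d$. We determine its complexity over the reals when these parameters vary. An expected $O(dn(k+d))+2^{O(kd)}$ operations suffice, and $\Omega(n(k+d))+2^{\Omega(kd)}$ are necessary for all $k,d\ge2$ and $n\ge d+2$. The lower bounds are unconditional. Thus the complexity in fixed dimension is $\Theta(nk)+2^{\Theta(k)}$, and the problem is polynomially solvable if and only if $kd=O(\log n)$. In contrast, in fixed dimension a $(1+\varepsilon)$-approximate solution is found deterministically with $(n+k)\log^{O(1)}(1/\varepsilon)$ operations.

## 1. Introduction

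Minimax location problems ask for the placement of a facility that gives the best possible service to the worst served demand point. The basic example is the smallest enclosing ball. If the facility has several components in prescribed relative positions, and service is measured by the weighted sum of the distances to them, the ball becomes a *polyellipsoid* whose *foci* are the components.

Blanco and Puerto [6] introduced the corresponding covering problem. Their main theorem [6, Theorem 2] solves it in $O(n^{d+1})$ time, by algebraic computations over the reals, when both the number of foci $k$ and the dimension $d$ are fixed. General tools give more. By Helly's theorem the problem is of LP-type [1], so the algorithms of [9, 10, 18] take time linear in $n$ for fixed $k$ and $d$. This leaves open the true dependence on $k$ and $d$, and hence how far the two hypotheses can be relaxed.

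Polyellipsoids have also been studied algebraically. Nie, Parrilo and Sturmfels [15] showed that their degree is exponential in $k$, and Jiang and Han [14] described the singularities of generic planar ones. Bajaj [3] proved that the Weber point cannot in general be expressed by radicals. As far as we know, no superlinear lower bound was available for the covering problem.

In this paper we prove upper and lower bounds in all three parameters. They match up to a factor $d$ and the constant in the exponent (Theorem 1). The lower bounds reflect two separate obstructions.

* For **every** set of distinct foci, even deciding whether a suitable given radius suffices takes $\Omega(nk)$ operations, although the input consists of only $O((n+k)d)$ numbers.
* For **every** set of collinear foci that does not define a ball or an ellipsoid, computing the optimal radius in dimension $d\ge3$ requires solving an equation of degree $2^{\Omega(kd)}$. Two foci with unequal weights already force exponential dependence on $d$.

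Both obstructions disappear if a small error is allowed. In fixed dimension we obtain high accuracy in time nearly linear in $n+k$, whereas the cone formulation of [6] already has $nk$ constraints.

Our algorithms adapt known techniques. The exact one uses Clarkson's sampling [10]. The approximate one uses hierarchical expansions in the manner of Greengard and Rokhlin [12] and the ellipsoid method; see [7, 8] for related work on the Weber problem. The main new arguments are in the lower bounds. Bounding cost by algebraic degree is an idea of Strassen [19], with real versions in [5, 17]. Galois theory was used to bound the degree of root extractions by Bannister, Devanny, Eppstein and Goodrich [4]. Our Galois groups come from Harris's uniform position theorem [13].

Section 2 fixes the model and states the main theorem. Section 3 gives the exact algorithm, and Sections 4 and 5 prove the two lower bounds. Section 6 treats approximation and other shapes, and Section 7 concludes.

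## 2. Enclosing polyellipsoids and the model of computation

### 2.1. The problem with given foci

We are given a list $\mathcal A$ of $n$ points of $\mathbb R^d$, distinct foci $u_1,\dots,u_k\in\mathbb R^d$, and positive weights $\omega_1,\dots,\omega_k$ with sum $1$. With the Euclidean norm, put
$$f(w)=\sum_{j=1}^k\omega_j\|w-u_j\|,\qquad F(x)=\max_{a\in\mathcal A}f(a-x).$$
The problem is
$$r^*=\min_{x\in\mathbb R^d}F(x).\tag{MEP}$$
To *solve* it is to output the radius $r^*$ and an optimal translation $x^*$.

Algorithms operate on real numbers. Arithmetic operations, sign tests and random choices from finite sets have unit cost. Since the output is algebraic, there is also a *root instruction*. Given a monic polynomial of degree $\Delta$ without repeated complex roots, it returns the $j$-th smallest real root at cost $\Delta$. Square roots therefore cost $O(1)$, and repeated roots can be removed beforehand by Euclid's algorithm.

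Algorithms must be correct whenever they halt. Our lower bounds allow a different computation tree for each $(n,k,d)$, with countably many arbitrary real constants.

### 2.2. On the exact complexity of (MEP)

Let $T(n,k,d)$ be the infimum, over all algorithms solving (MEP), of the worst-case expected cost.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k,d\ge2$ and $n\ge d+2$,*
$$c\left(n(k+d)+2^{kd/6}\right)\ \le\ T(n,k,d)\ \le\ C\left(dn(k+d)+2^{Ckd}\right).$$
*The upper bound is attained by a single algorithm. In particular, $T=\Theta(nk)+2^{\Theta(k)}$ for fixed $d$, and $T$ is polynomial in the input size if and only if $kd=O(\log n)$.*

The proof is completed at the end of Section 5. The following consequence of quantifier elimination is used in both directions.

**Lemma 1.** *Let $K\subseteq\mathbb R$ be a field. Let $W\subseteq\mathbb R^m$ be defined by $O(m)$ equations and weak or strict inequalities of degree at most two, with coefficients in $K$. If a coordinate attains a minimum (or maximum) $\theta$ on $W$, then $[K(\theta):K]\le2^{O(m)}$, and $\theta$ can be computed at cost $2^{O(m)}$.*

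*Proof.* Using new variables, replace $q\ge0$ by $q=s^2$, and $q>0$ by $q=s^2$, $ss'=1$. Summing squares gives one quartic equation in $O(m)$ variables.

Apply quantifier elimination with one polynomial, one existential block and one free variable [16]. It describes the projection of $W$ on the chosen coordinate by the signs of $2^{O(m)}$ univariate polynomials over $K$, each of degree $2^{O(m)}$. The description is found with $2^{O(m)}$ arithmetic operations and comparisons.

As a boundary point of the projection, $\theta$ is a root of one of the nonzero polynomials. It is the smallest (or largest) such root that satisfies the description. ∎

We also use a standard fact from Kummer theory.

**(K)** Square roots of nonconstant, squarefree, pairwise coprime complex polynomials are linearly independent over the field of rational functions. Every change of their signs defines an automorphism of the extension they generate.

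## 3. A sampling approach for solving (MEP)

In this section we keep the Helly decomposition of [6], but sample its subproblems instead of enumerating them.

**Theorem 2.** *(MEP) can be solved at expected cost $O(dn(k+d))+2^{O(kd)}$.*

*Proof.* The sets $E_a=\{(r,x):f(a-x)\le r\}$ are closed and convex. For nonempty $S\subseteq\mathcal A$, let $v(S)$ be the lexicographically smallest point of $\bigcap_{a\in S}E_a$, which exists because $f$ is coercive. Put $v(\varnothing)=-\infty$. Then $v$ is monotone, and $v(S\cup\{a\})>v(S)$ exactly when $v(S)\notin E_a$. Hence $v$ defines an LP-type problem.

Apply Helly's theorem in $\mathbb R^{d+1}$ to the sets $E_a$, $a\in S$, and the convex set of points lexicographically smaller than $v(S)$. Some subfamily of at most $d+2$ sets has empty intersection. It includes the last set, since the $E_a$ intersect. Thus every basis has at most $d+1$ elements.

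For such a problem, Clarkson's algorithm [10], with the algorithm of [18] on its small subproblems, performs in expectation
$$O(dn)+2^{O(d)}\sqrt n\log(2n)\ \text{ violation tests},\qquad 2^{O(d)}\log(2n)\ \text{ basis computations};$$
see [11]. A violation test decides whether $v(B)\in E_a$ for an already computed basis $B$. A basis computation finds a basis of $B\cup\{a\}$.

For a basis computation we evaluate $v$ on all subsets $S$ of at most $d+2$ given points. To do so we minimize $r,x_1,\dots,x_d$ successively, subject to
$$s_{aj}\ge0,\qquad s_{aj}^2=\|a-u_j-x\|^2,\qquad \sum_j\omega_js_{aj}\le r\qquad(a\in S).$$
There are $O(kd)$ variables and constraints, so Lemma 1 gives total cost $2^{O(kd)}$.

For the violation tests we tabulate the numbers $\|a-u_j\|^2$ once, at cost $O(nkd)$. With each basis we store the numbers $2u_j\cdot x+\|x\|^2$. Since
$$\|a-u_j-x\|^2=\|a-u_j\|^2-2a\cdot x+(2u_j\cdot x+\|x\|^2),$$
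a test costs $O(k+d)$.

The total is $O(dn(k+d))+Gn^{2/3}$ with $G=2^{O(kd)}$. Finally, $Gn^{2/3}\le n+G^3$. ∎

## 4. A lower bound for every set of foci

In this section we show that the cost of computing all $nk$ distances cannot be avoided. We need absolute irreducibility of the equation of a polyellipse with prescribed foci. The product formula below is from [15], and the limit we take is related to the expansion at the circular points in [14].

**Lemma 2.** *Let $k\ge2$ and $q_j=(X-\alpha_j)^2+(Y-\beta_j)^2+\gamma_j$, where the points $(\alpha_j,\beta_j)\in\mathbb R^2$ are distinct and $\gamma_j\ge0$. For all sufficiently large real $r$, the polynomial*
$$Q_r(X,Y)=\prod_{\sigma\in\{\pm1\}^k}\Big(r-\sum_j\sigma_j\omega_j\sqrt{q_j}\Big)$$
*is irreducible over $\mathbb C$ and has degree at least $2^{k-1}$.*

*Proof.* Put $m=2^{k-1}$. By symmetry in the signs, $Q_r$ is a form of degree $m$ in $r^2,q_1,\dots,q_k$. Use the coordinates $\zeta=X+iY$, $\eta=X-iY$, and put $p_j=\alpha_j+i\beta_j$. Then $q_j=(\zeta-p_j)(\eta-\bar p_j)+\gamma_j$, so $Q_r$ has degree at most $m$ in each of $\zeta,\eta$. As $r\to\infty$, coefficientwise,
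$$r^{-2m}Q_r(\zeta,r^2\eta)\ \longrightarrow\ Q_\infty=\prod_{\sigma:\,\sigma_1=1}(1-\eta\,\ell_\sigma^2),\qquad \ell_\sigma=\sum_j\sigma_j\omega_j\sqrt{\zeta-p_j}.$$
By (K), the $m$ elements $\ell_\sigma^2$ are nonzero, distinct and conjugate over $\mathbb C(\zeta)$. So $Q_\infty$ is irreducible of degree $m$ in $\mathbb C(\zeta)[\eta]$.

Suppose that, along a sequence $r\to\infty$, the rescaled polynomial is a product of two polynomials of $\eta$-degree less than $m$. Scale both factors to have coefficient vectors of norm one, and pass to a convergent subsequence. The two limits are nonzero and their product is proportional to $Q_\infty$, which is impossible.

Hence, for large $r$, one irreducible factor of $Q_r$ has $\eta$-degree $m$, and any other is a linear polynomial in $\zeta$ alone. By symmetry, every irreducible factor has $\zeta$-degree $0$ or $m$. Since $m\ge2$, there is no other factor. ∎

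**Theorem 3.** *Let $k,d\ge2$, and fix any foci and weights. There is a radius $\rho$ with the following property. For every $n\ge3$ and every algorithm deciding whether $r^*\le\rho$, there is a list of $n$ demand points on which each halting run costs $\Omega(n(k+d))$. The implied constant is absolute.*

*Proof.* **The instances.** Choose a plane through the origin on which the foci have distinct orthogonal projections, with orthonormal basis $e,e'$. The functions $q_j=\|Xe+Ye'-u_j\|^2$ satisfy the hypotheses of Lemma 2. Fix $\rho>f(0)$ with $Q_\rho$ irreducible of degree at least $2^{k-1}$. Rotate the basis so that the degree in $Y$ equals the total degree.

Let $a_1,a_2$ be the endpoints of a diameter of the convex body $\mathbb P=\{f\le\rho\}$. If $a_1-x$ and $a_2-x$ lie in $\mathbb P$, then $\|a_1-a_2\pm x\|\le\|a_1-a_2\|$ for both signs, so $x=0$. Consequently, whenever $a_1,a_2\in\mathcal A$,
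$$r^*\le\rho\iff\mathcal A\subseteq\mathbb P.\tag{1}$$

Let $K_0\subset\mathbb R$ be a countable field containing the constants of the algorithm, the weights, $\rho$, and the coordinates of $e,e',a_1,a_2$ and the foci. Choose small reals $w_3,\dots,w_n$ that are algebraically independent over $K_0$, and put $K=K_0(w_3,\dots,w_n)$. The remaining demand points will be $a_i=w_ie+t_ie'$. Let $\tau_i$ be the largest $t_i$ with $a_i\in\mathbb P$. Then $Q_\rho(w_i,\tau_i)=0$.

**Their degree.** The number $w_i$ is transcendental over
$$K_i=K_0(w_j:j\ne i)(\tau_3,\dots,\tau_{i-1}).$$
Since $Q_\rho$ is irreducible in $K_i[X,Y]$, Gauss's lemma shows that $\tau_i$ has degree at least $2^{k-1}$ over $K_i(w_i)=K(\tau_3,\dots,\tau_{i-1})$. By the primitive element theorem, there are positive integers $c_i$ such that $\theta=\sum_ic_i\tau_i$ satisfies
$$[K(\theta):K]\ge2^{(k-1)(n-2)}.\tag{2}$$

**The run.** Take a halting run, of cost $T$, on the input $t=\tau$. It accepts by (1). It must read every coordinate of every demand point, because an unread coordinate could be made large without changing the answer. Hence $T=\Omega(nd)$.

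Introduce a variable for each $t_i$ and for each number read or computed in the run. Every arithmetic step gives an equation of degree at most two over $K$. Every test gives the sign condition observed in the run. For a root instruction of degree $\Delta$, Horner's rule expresses that the result is a root using $O(\Delta)$ further variables and quadratic equations.

Finally, restrict all the variables to a small ball, with rational center and radius, that contains their actual values. The polynomials in root instructions have no repeated roots. So if the ball is small enough, a variable representing a $j$-th real root still represents the $j$-th real root. Likewise, divisors stay nonzero.

The resulting system has $O(T+n)$ variables and constraints. Each of its solutions describes an accepting run with the same random choices. By (1), each solution therefore has $t_i\le\tau_i$ for all $i$. Thus $\theta$ is the maximum of $\sum_ic_it_i$ over the solutions.

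Lemma 1 and (2) give $(k-1)(n-2)=O(T+n)$. Together with $T=\Omega(nd)$, this proves the theorem. ∎

Observe that real constants are free, so no preprocessing of the foci avoids this bound.

## 5. Case study: Collinear foci

In this section we prove the exponential lower bound. Large algebraic degree is not enough, since $s$ square roots can produce degree $2^s$. We show that a *single* root instruction must have large degree. The idea is to confine the optimal center to a curve of large degree, which the last demand points then cut by a generic perpendicular bisector.

### 5.1. Hyperplane sections

We use the uniform position theorem ([13]; see also [2, Chapter III, §1]). It states that the Galois group of the generic hyperplane section of an irreducible complex projective curve of degree $N$, possibly singular, is the symmetric group $S_N$. For a curve contained in a proper subspace, one applies the theorem in its span.

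**Lemma 3.** *Let $K\subset\mathbb C$ be algebraically closed, and let $\Gamma\subset\mathbb C^m$ be an irreducible curve of degree $N\ge5$ defined over $K$. Let $c\in\mathbb C^m$ have algebraically independent coordinates over $K$, and let $z\in\Gamma$ satisfy $c\cdot z=1$. If $\theta\notin K$ is algebraic over $K(z)$, then every run that produces $\theta$ from numbers in $K(c)$ uses a root instruction of degree at least $N$.*

*Proof.* The root instructions of the run give a tower $K(c)=F_0\subseteq\dots\subseteq F_s\ni\theta$, where $[F_i:F_{i-1}]$ is at most the degree of the $i$-th instruction. Let $L$ be generated over $F_0$ by the $N$ points of $\Gamma$ on the hyperplane $c\cdot z=1$, and put $G_i=\operatorname{Gal}(LF_i/F_i)$. Then $G_0=S_N$, because extending the constants from $K$ to $\mathbb C$ can only shrink the generic Galois group. Also
$$[G_{i-1}:G_i]\le[F_i:F_{i-1}].$$

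We claim that $G_s$ fixes $z$. Otherwise, some automorphism of $\overline{F_s}$ over $F_s$ sends $z$ to $z'\ne z$. Since $K(z)$ has transcendence degree at most one over $K$, and $\theta\notin K$, the point $z$ is algebraic over $K(\theta)$. The automorphism fixes $\theta$, so the same holds for $z'$. The equations $c\cdot z=c\cdot z'=1$ are independent linear conditions on $c$. Hence $K(c)$ has transcendence degree at most $1+(m-2)$ over $K$, a contradiction.

There is thus a first $i$ for which $G_i$ does not contain the alternating group $A_N$. Proper subgroups of $A_N$ have index at least $N$, so
$$[F_i:F_{i-1}]\ge[G_{i-1}:G_i]\ge[A_N:A_N\cap G_i]\ge N.\qquad∎$$

### 5.2. Cross sections of the polyellipsoid

Let $k\ge2$. After a rigid motion the foci lie on the first axis, and we regard each $u_j$ as a real number. For $(w,b)\in\mathbb R\times\mathbb R^{d-1}$ we have $f(w,b)=h(w,\|b\|^2)$, where
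$$h(w,g)=\sum_j\omega_j\sqrt{(w-u_j)^2+g}.$$
Put $c_\sigma=\sum_j\sigma_j\omega_j$ and
$$D=\#\{\sigma\in\{\pm1\}^k:c_\sigma>0\}.$$
Changing $\sigma_1$ turns a zero sum into a nonzero one, so $D\ge2^{k-2}$. If no $c_\sigma$ vanishes, then $D=2^{k-1}$. In particular $D\ge2$ except for two foci with equal weights, which is the case of an ellipsoid.

Define the polynomial
$$P(w,r,g)=\prod_\sigma\Big(r-\sum_j\sigma_j\omega_j\sqrt{(w-u_j)^2+g}\Big).$$

**Lemma 4.** *Let $r=\xi^{-\mu}$ with $\mu$ a positive integer. Let $M\subset\mathbb C((\xi))$ be a finite extension of $\mathbb C(r)$, and let $y\in M\cap\mathbb C[[\xi]]$. For all but countably many $v\in\mathbb C$, the polynomial $P(v-y,r,g)$ is irreducible of degree $D$ in $M[g]$.*

*Proof.* First, $P$ is irreducible in $M[w,g]$. Indeed, a nontrivial factorization would specialize to one for all but finitely many numerical values of $r$. This contradicts Lemma 2, because $P(X,r,Y^2)=Q_r(X,Y)$.

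As $g\to+\infty$ with $w,r$ real and fixed, the factor indexed by $\sigma$ is $r-c_\sigma\sqrt g+o(1)$. So $P$ has degree $D$ in $g$, with leading coefficient $\kappa r^\nu$ for some constant $\kappa\ne0$ and integer $\nu\ge0$.

For $c_\sigma>0$, the series
$$\sum_j\sigma_j\omega_j\,s\big(1+(w-u_j)^2s^{-2}\big)^{1/2}=c_\sigma s+\cdots\ \in\mathbb R[w]((1/s))$$
has a compositional inverse $s_\sigma=r/c_\sigma+\cdots\in\mathbb R[w]((1/r))$. By (K) these $D$ series are distinct. Their inverses are distinct and have positive leading coefficients, so the $s_\sigma^2$ are $D$ distinct roots of $P$. Since $y\in\mathbb C[[\xi]]$, we may substitute $w=v-y$ to obtain
$$P(v-y,r,g)=\kappa r^\nu\prod_{c_\sigma>0}\big(g-G_\sigma(v)\big),\qquad G_\sigma\in\mathbb C[v]((\xi)).$$

Suppose that this polynomial is reducible over $M$ for uncountably many $v$. Then one fixed nonempty proper subproduct $R(v,g)$ of the factors $g-G_\sigma(v)$ lies in $M[g]$ for uncountably many $v$. For these $v$, its coefficients lie in the integral closure of $\mathbb C[y,r,1/r]$ in $M$. That ring is a finitely generated $\mathbb C$-algebra, so it has countable dimension. Hence, for infinitely many $v$, all the coefficients lie in one finite-dimensional $\mathbb C$-subspace $V\subset M$.

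Choose a basis $b_1,\dots,b_l$ of $V$ and exponents $n_1,\dots,n_l$ such that the coefficient of $\xi^{n_i}$ in $b_j$ is $\delta_{ij}$. If $\gamma(v)=\sum_p\gamma_p(v)\xi^p$ is a coefficient of $R$, then
$$\gamma(v)=\sum_i\gamma_{n_i}(v)\,b_i$$
for infinitely many $v$. Each $\gamma_p$ is a polynomial, so this holds identically in $v$.

Therefore $R\in M[v,g]$. As $R$ is monic in $g$, division with remainder shows that it divides $P(v-y,r,g)$ in $M[v,g]$. Substituting $v=w+y$ contradicts the first paragraph. ∎

### 5.3. The hard instances

**Theorem 4.** *Let $d\ge3$ and $n\ge d+2$. Fix any collinear foci and weights with $D^{d-2}\ge10$. For every algorithm computing $r^*$, there is a list of $n$ demand points on which each halting run uses a root instruction of degree at least $D^{d-2}/2$.*

*Proof.* Put $m=d-1$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**The curve.** For $t>0$, the function $h(\cdot,t)$ has positive second derivative and attains its minimum in the convex hull of the foci. Hence there is a unique $y(t)$ such that
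$$h(-1-y(t),t)=h(1-y(t),t)=:r(t).$$
The minimizer lies between $-1-y(t)$ and $1-y(t)$, so $y$ is bounded. Also $r(t)\ge\sqrt t$.

For $v\in(-1,1)$, strict convexity gives $h(v-y(t),t)<r(t)$. There is therefore a unique $g_v(t)>t$ with
$$h(v-y(t),g_v(t))=r(t).$$
In particular $P(v-y,r,g_v)=0$.

These functions are semialgebraic, and they are analytic on $(0,\infty)$ by the implicit function theorem. Their germs at infinity embed the field they generate into the Puiseux series in $1/r$. The series of $y$ has no positive powers of $r$, since $y$ is bounded. By Lemma 4 we can choose $v_1,\dots,v_{m-1}\in(-1,1)$ successively so that $g_i:=g_{v_i}$ has degree $D$ over $\mathbb C(t,y,r,g_1,\dots,g_{i-1})$. It follows that
$$[\mathbb C(t,g_1,\dots,g_{m-1}):\mathbb C(t)]\ge D^{d-2}.\tag{3}$$

Put $\beta_i=\sqrt{g_i(1)-1}>0$. For $t$ near $1$, define $z(t)\in\mathbb R^m$ by
$$z_i=\frac{\beta_i^2+t-g_i(t)}{2\beta_i}\quad(i<m),\qquad z_m=\Big(t-\sum_{i<m}z_i^2\Big)^{1/2}.$$
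Then $z(1)=e_m$, and
$$\|z(t)\|^2=t,\qquad\|\beta_ie_i-z(t)\|^2=g_i(t).\tag{4}$$
The Zariski closure $\Gamma\subset\mathbb C^m$ of this analytic arc is an irreducible curve. By (3) and (4), the function $\sum_iz_i^2$ has degree at least $D^{d-2}$ on $\Gamma$. Bézout's theorem gives $\deg\Gamma\ge D^{d-2}/2$.

**The demand points.** For a unit vector $p\in\mathbb R^m$, put $b=z(t)+\sqrt t\,p$, and take the $d+2$ points
$$(\pm1,0),\qquad(\pm1,b),\qquad(v_i,\beta_ie_i)\quad(i<m).$$
If $n>d+2$, add fixed points of the segment joining $(\pm1,0)$. By convexity they do not change $F$. By (4), each of the $d+2$ points satisfies $f(a-x(t))=r(t)$, where $x(t)=(y(t),z(t))$.

We claim that $x(t)$ is the unique optimum for all $(t,p)$ in a nonempty open set. At $t=1$, the gradients $\nabla f(a-x(t))$ are positive multiples of
$$(\alpha_\pm,-e_m),\qquad(\alpha_\pm,p),\qquad(\alpha_i,\beta_ie_i-e_m).$$
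Here the $\alpha$'s are the corresponding values of $\partial_wh/(2\partial_gh)$. They do not depend on $p$, and $\alpha_-<0<\alpha_+$.

Take $p=(-\delta,\dots,-\delta,p_m)$ with $p_m>0$ and $\delta>0$ small. Suppose that $(\lambda,\zeta)\in\mathbb R\times\mathbb R^m$ has nonnegative inner product with all these vectors. Then, with constants $C_1,C_2$ independent of $\delta$:

* the first pair gives $\zeta_m\le0$ and $|\lambda|\le C_1|\zeta_m|$;
* the last group then gives $\zeta_i\ge-C_2|\zeta_m|$ for $i<m$;
* the second pair gives $0\le p\cdot\zeta\le(-p_m+C_2m\delta)|\zeta_m|$.

For small $\delta$ this forces $\zeta_m=\lambda=0$. Then $\zeta_i\ge0$ for $i<m$ and $\sum_{i<m}\zeta_i\le0$, so $\zeta=0$.

Thus the origin is interior to the convex hull of the gradients, and this persists for nearby $(t,p)$. By convexity, every $x\ne x(t)$ then has $f(a-x)>r(t)$ for some $a$. This proves the claim.

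**A generic choice.** On this open set, $b$ determines the instance, hence $z(t)$, hence $t$ and $p$. So the continuous map $(t,p)\mapsto b$ is injective, and its image is open in $\mathbb R^m$ by invariance of domain.

Let $K\subset\mathbb C$ be a countable algebraically closed field containing the constants of the algorithm and all input numbers other than the coordinates of $b$. Enlarge it so that the rigid motion, the curve $\Gamma$, and the irreducible polynomial relation between the functions $t$ and $r$ are defined over $K$. Choose $b$ in the image with algebraically independent coordinates over $K$, and put $c=2b/\|b\|^2$. Since $b=2c/\|c\|^2$, we have $K(c)=K(b)$. For $z=z(t)$, the equality $\|b-z\|=\|z\|$ reads $c\cdot z=1$.

The optimal radius $r(t)$ is algebraic over $K(t)\subseteq K(z)$. If it belonged to $K$, so would $t$. Then $z$ would lie in the finite set $\Gamma\cap\{\sum_iz_i^2=t\}$, which is contained in $K^m$, and $c\cdot z=1$ would contradict the choice of $c$. Lemma 3, with $\theta=r(t)$, finishes the proof. ∎

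In the plane the same lemma applies if we vary the weights.

**Proposition 1.** *For $d=2$, $k\ge5$ and $n\ge4$, every algorithm solving (MEP) has an input on which each halting run uses a root instruction of degree at least $2^{k-2}$.*

*Proof.* Take the foci $(3j,0)$ and the four demand points $(\pm1,\pm1)$, padded with rational points of their convex hull. Then $F(y,z)=\max_\pm h(\pm1-y,(1+|z|)^2)$. Its unique minimizer is $(y^*,0)$, where
$$\sum_j\omega_j\phi_j(y^*)=0,\qquad\phi_j(y)=\sqrt{(y+3j-1)^2+1}-\sqrt{(y+3j+1)^2+1}.\tag{5}$$

Let $\Gamma\subset\mathbb C^{k-1}$ be the irreducible curve parametrized by $\psi=(\phi_2/\phi_1,\dots,\phi_k/\phi_1)$. By (K), $\phi_j\notin\mathbb C(y,\phi_1,\dots,\phi_{j-1})$. Hence $\psi_1$ is nonconstant and
$$\deg\Gamma\ge[\mathbb C(\psi):\mathbb C(\psi_1)]\ge2^{k-2}.$$

Let $K$ be a countable algebraically closed field containing the constants of the algorithm. Choose the weights so that $c=-(\omega_2,\dots,\omega_k)/\omega_1$ has algebraically independent coordinates over $K$. Since $\phi_j$ vanishes only at $-3j$, equation (5) forces $y^*\notin K$. It also gives $c\cdot\psi(y^*)=1$. As $\psi_1$ is nonconstant, $y^*$ is algebraic over $K(\psi(y^*))$. Apply Lemma 3 with $\theta=y^*$. ∎

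*Proof of Theorem 1.* Theorem 2 gives the upper bound, and Theorem 3 gives $T=\Omega(n(k+d))$. It remains to show $T=\Omega(2^{kd/6})$, and we may assume that $kd$ is large. For $d=2$, use Proposition 1. For $d\ge3$, use Theorem 4 with weights proportional to $2^j$. Then $D=2^{k-1}$, and $(k-1)(d-2)\ge kd/6$. ∎

## 6. Extensions

### 6.1. High accuracy in nearly linear time

We now show that neither lower bound survives when a small relative error is allowed.

**Theorem 5.** *Let $d\ge2$ be fixed, $k\ge2$ and $0<\varepsilon<1/2$. A translation $x$ with $F(x)\le(1+\varepsilon)r^*$ can be computed deterministically with*
$$O\big(k\log^{d+1}(1/\varepsilon)+n\log^{d+2}(1/\varepsilon)\big)$$
*arithmetic operations, comparisons and square roots.*

*Proof.* **Normalization.** Translate the demand points and the foci separately, and scale, so that
$$0\in\mathcal A,\qquad\sum_j\omega_ju_j=0,\qquad\max_a\|a\|+f(0)=1.$$
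Then $f(w)\ge\|w\|$ and $f(w)\ge f(0)-\|w\|$, so $2r^*\ge f(0)$. Also $2r^*\ge\|a-x^*\|+\|x^*\|\ge\|a\|$ for each $a$. Hence $r^*\ge1/4$ and $\|x^*\|\le r^*\le F(0)\le1$. We may thus work in the unit ball $B$, and we need $f$ only on $C_0=[-2,2]^d$.

**Expansions.** Fix a positive integer $L$. Say that a focus $u$ is *near* a dyadic subcube of $C_0$, of center $o$ and diameter $\delta$, if $\|u-o\|<2\delta$. A focus near a cube is also near its parent. Starting from $C_0$, subdivide every cube of depth less than $L$ that has a near focus.

*Assign* $u$ to a cube if $u$ is not near it, and either the cube is $C_0$ or $u$ is near its parent. Each focus is near $O(1)$ cubes of each depth, so there are $O(kL)$ assignments.

Suppose that $u$ is assigned to a cube with center $o$, and put $b=o-u$. Points $w=o+\xi$ of the cube satisfy $\|\xi\|\le\|b\|/4$. The function
$$s(\xi)=(\|b\|^2+2b\cdot\xi+\xi\cdot\xi)^{1/2},$$
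which equals $\|w-u\|$ for real $\xi$, is holomorphic on the complex ball $\|\xi\|\le\|b\|/3$. There $|s|\le\frac43\|b\|$ and $\|\nabla s\|\le3$. By Cauchy's estimates along complex lines, its Taylor polynomial of degree $L$ has error $O((3/4)^L\|w-u\|)$ on the cube. The error in the gradient is $O((3/4)^L)$.

The homogeneous parts of $s$ satisfy $s_{-1}=0$, $s_0=\|b\|$ and
$$l\|b\|^2s_l=(3-2l)(b\cdot\xi)s_{l-1}+(3-l)(\xi\cdot\xi)s_{l-2}.$$
So the Taylor polynomial costs $O(L^d)$. At each cube we store the weighted sum of the polynomials of its assigned foci. The total cost is $O(kL^{d+1})$.

Given $w\in C_0$, follow a path from $C_0$ to a leaf containing $w$. Each focus is either assigned to exactly one cube on the path, or is near the leaf and hence within $O(2^{-L})$ of $w$. Ignore the foci of the second kind, and add the values and gradients of the stored polynomials. At cost $O(L^{d+1})$ we obtain $\tilde f$ and $\gamma$ such that
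$$|\tilde f-f(w)|\le\eta,\qquad f(w')\ge f(w)+\gamma\cdot(w'-w)-\eta\quad(w'\in C_0).$$
Here $\eta=\varepsilon/28$, for a suitable $L=O(\log(1/\varepsilon))$.

**Optimization.** For $x\in B$, make this query at every $a-x$, and keep the answer $(\tilde F,\gamma)$ of largest value. Then
$$|\tilde F-F(x)|\le\eta,\qquad F(x')\ge F(x)-\gamma\cdot(x'-x)-3\eta\quad(x'\in B).$$
Run the central-cut ellipsoid method from $B$. At a center outside $B$, use a separating hyperplane. At a center $x\in B$, discard the points $x'$ with $\gamma\cdot(x'-x)<0$. If $\gamma=0$, stop, since then $F(x)\le r^*+3\eta$.

As $F$ is $1$-Lipschitz, $F\le r^*+2\eta$ on the ball $x^*+\eta(B-x^*)\subseteq B$. Unless the method stops earlier, comparison of volumes shows that a point of this ball is discarded within $O(L)$ steps. The center responsible lies in $B$ and has $F\le r^*+5\eta$. In either case, the queried center with least $\tilde F$ satisfies $F\le r^*+7\eta\le(1+\varepsilon)r^*$. The queries cost $O(nL^{d+2})$ in total. ∎

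### 6.2. Other norms and ordered median polyellipsoids

The proof of Theorem 2 uses only convexity, coercivity, a violation test and a quadratic description of the constraints. For fixed $d$ and a fixed integer $p\ge1$, an $\ell_p$ distance is computed at cost $O(1)$ and described by $O(1)$ quadratic constraints with auxiliary variables. The expected cost is therefore again $O(nk)+2^{O(k)}$.

For the ordered median polyellipsoids of [6, §6.2], with $\lambda_1\ge\dots\ge\lambda_k\ge0$ and $\lambda_1>0$, a violation test needs one sort. The cone formulation given there has $O(k^2)$ constraints per demand point. In fixed dimension the expected cost is thus $O(nk\log k)+2^{O(k^2)}$, in place of the $O(n^{4d+2})$ of [6, Theorem 5]. We claim no matching lower bounds for these two variants.

## 7. Conclusions

We have replaced the hypothesis that $k$ and $d$ are fixed by the condition $kd=O(\log n)$, which is necessary and sufficient for solving (MEP) in polynomial time in the algebraic model. In fixed dimension the optimal cost is $\Theta(nk)+2^{\Theta(k)}$, while high-accuracy solutions take nearly linear time.

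Several questions remain. Our exact algorithm is randomized, and we do not know whether a deterministic one attains the same bound. For variable dimension, a factor $d$ separates the two polynomial terms. Finally, the lower bounds use real inputs, and the exponential one applies to computing the optimum. It does not settle the cost of deciding whether $r^*\le\rho$ when there are few demand points.
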